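\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newcommand{\mOmega}{\mathbf\Omega}
\newcommand{\mI}{\mathbb I}
\newcommand{\mX}{\mathbb X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Polyphase drives, cycle density,\\ and exact mean field behavior in a model of memristive circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large memristive networks are often described by the equation of a single device. We ask when this is justified, and whether the first order transition it predicts can survive disorder in two dimensions. We use the nonpolar version of the linear toy model, with disorder in thresholds and sources. The drive is either constant, or alternating with edge-dependent phases and averaged over its period. For sources that load all devices equally, an eigenvalue $k\in[1/2,1]$ built from the cycle projector gives a sharp criterion. If $r=R_{off}/R_{on}<1+1/k$, every trajectory under a bounded drive collapses onto the single-device dynamics, up to an error proportional to the disorder, uniformly in time and size. For $r>1+1/k$ this fails. In large circuits the criterion admits bistable devices only if the cycle density $\rho$ is at most $1/2$, and we construct planar circuits with polyphase sources for which it does at every $\rho\in(0,1/2)$. In these circuits a first order transition with an extensive barrier survives weak disorder for every $r>2$, in contrast with the Imry--Ma picture. It survives bounded independent threshold disorder of any strength if $r$ is large and $\rho$ is small. Conversely, for independent bounded thresholds with a bounded density, the jumps of the ground state current vanish with high probability as $\rho\to1$.
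\end{abstract}

\maketitle

\section{Introduction}

Networks of memristive devices, such as self-assembled films of silver nanowires, are studied both as neuromorphic hardware and as physical analogues of neuronal circuits \cite{review}. Each junction moves between two resistances $R_{on}<R_{off}$ in response to the current, and Kirchhoff's laws couple it to all the others. Yet the collective response is often well fitted by the equation of one device \cite{science,connectomes}. This mean field equation is bistable when the ratio $r=R_{off}/R_{on}$ is large enough, and it then predicts a first order transition in the conductance.

Caravelli \cite{source} asked why such a reduction should exist, and how it depends on the circuit. By averaging over orthogonal rotations of the cycle projector, he argued that the nonlinearity is multiplied by the cycle density $\rho$, the number of independent cycles per edge. He concluded that planar circuits have too few cycles for a bulk first order transition. There are two further reasons to doubt a bistable mean field theory in the plane. Bistable conductors tend to break up into current filaments \cite{ridley}, so that the devices do not share a common state. Moreover, arbitrarily weak quenched disorder rounds first order transitions in two-dimensional systems with short range interactions \cite{imryma,aw,dhp}.

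We show that both obstacles can be removed, and that what removes them is a \emph{low} cycle density combined with a polyphase drive, such as a uniform rotating field. We work with the linear toy model of \cite{source}, modified so that devices respond to the magnitude of the current. Alternating drives are averaged over their period. Our results are the following; the first three concern sources that load all devices equally in the absence of disorder.

(i) One spectral constant $k$ determines whether the circuit behaves as a single memristor. The threshold is $r=1+1/k$. Below it the reduction holds from every initial state, for every bounded voltage protocol and for all times. After a transient, its error is linear in the disorder and independent of the size (Theorem~\ref{thm:mf}).

(ii) For bistable devices, such a reduction is impossible in large circuits with $\rho>1/2$. It does occur, for $r$ in an interval above $2$, in suitable planar circuits of any density $\rho\in(0,1/2)$ (Propositions~\ref{prop:count} and \ref{prop:planar}).

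(iii) In these planar circuits the first order transition survives weak disorder for all $r>2$. It also survives strong bounded independent disorder when $r$ is large and $\rho$ is small (Theorem~\ref{thm:first}).

(iv) For independent bounded thresholds with a bounded density, the transition becomes a crossover as $\rho\to1$, whatever the circuit (Theorem~\ref{thm:dense}).

In Sec.~\ref{sec:model} we set up the model and discuss earlier work. Section~\ref{sec:mf} treats the dynamics and the role of the graph, and Sec.~\ref{sec:order} the order of the transition. We close with the limitations of the analysis.

\section{Polyphase drives and memristive circuits}\label{sec:model}

\subsection{Kirchhoff's laws for phasors}

A circuit is a connected oriented graph with $V\geq2$ nodes, $E$ edges and $L=E-V+1\geq2$ fundamental cycles. Its cycle density is
\begin{equation}
\rho=\frac LE=1-\frac2{\bar d}+\frac1E,
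\end{equation}
where $\bar d$ is the average degree. Let $\cC\subset\mathbb C^E$ be the space of complex currents obeying Kirchhoff's current law, and let $\mOmega$ be the orthogonal projector on it, which is a real matrix. Products and functions of vectors are taken edge by edge, and a star denotes complex conjugation. We always use the normalized quantities
\begin{equation}
\av{z}=\frac1E\sum_e z_e,\qquad \|z\|^2=\av{|z|^2}.
\end{equation}

The edge $e$ carries a device with memory $x_e\in[0,1]$ and, in units of $R_{off}$, resistance
\begin{equation}
R(x_e)=1-\chi x_e,\qquad \chi=1-1/r\in(0,1).
\end{equation}
In series with it is a generator of voltage $S\re(s_e e^{i\omega t})$. The vector $s\in\mathbb C^E$ is fixed, and $S\geq0$ is the control parameter. For a given $x$, the current phasors form the unique $j\in\cC$ such that $R(x)j-Ss\perp\cC$. With $\mX=\mathrm{diag}(x)$ this is the familiar formula \cite{ctd}
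\begin{equation}
j=S(\mI-\chi\mOmega\mX)^{-1}\mOmega s .
\label{eq:current}
\end{equation}
Testing the orthogonality against $j$ gives $\|j\|\leq rS\|s\|$. The current conjugate to $S$ is $J=\re\av{s^*j}$.

\subsection{The toy model and its potential}

We consider nonpolar devices. In adimensional units their dynamics is
\begin{equation}
\frac{dx_e}{dt}=b_e|j_e|-x_e ,
\label{eq:dyn}
\end{equation}
with a hard boundary: the derivative is zero when $x_e=1$ and the right hand side is positive. Solutions are Lipschitz and satisfy the equation for almost every time. The number $1/b_e>0$ is the threshold current that saturates device $e$.

For real $s$, eqn.~(\ref{eq:dyn}) describes a direct current drive. It coincides with the network equation of \cite{source} if $b=1$ and no current is negative. For complex $s$ it is the average over a fast period, with the factor $2/\pi$ absorbed in $b_e$. We take this averaged equation as our model.

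A single device with $b=1$ obeys the \emph{mean field equation}
\begin{equation}
\frac{dy}{dt}=\frac{S}{1-\chi y}-y ,
\label{eq:single}
\end{equation}
with the same boundary. Its stationary current $a$ solves $S=v(a)$, where
\begin{equation}
v(a)=a\big(1-\chi\min(a,1)\big).
\end{equation}
The device is bistable exactly when $r>2$. In that case $v'<0$ on the interval $I=(1/(2\chi),1)$.

For constant $S$ the circuit has a potential. Define
\begin{equation}
\mathcal E_S(x,j)=\Big\langle\frac{\chi x^3}{6b^2}+\frac12R(x)|j|^2\Big\rangle-SJ .
\end{equation}
Its minimum over $j\in\cC$ is attained at the current (\ref{eq:current}), and we call it $\Phi_S(x)$. We have
\begin{equation}
\frac{\partial\Phi_S}{\partial x_e}=\frac{\chi}{2Eb_e^2}\big(x_e^2-b_e^2|j_e|^2\big),
\end{equation}
so $\Phi_S$ does not increase along trajectories. A related Lyapunov function appears in \cite{phases}. Minimizing instead over $x$ gives $x=\min(b|j|,1)$ and the value
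\begin{equation}
G_S(j)=\av{U_b(|j|)}-SJ ,
\end{equation}
where
\begin{equation}
U_b(a)=\min_{0\leq x\leq1}\Big(\frac{\chi x^3}{6b^2}+\frac{R(x)a^2}{2}\Big)=\frac{U(ba)}{b^2},
\label{eq:Ub}
\end{equation}
with $U'=v$ and $U(0)=0$. In particular,
\begin{equation}
\frac{a^2}{2r}\leq U_b(a)\leq\min\Big(\frac{a^2}2,\ \frac{a^2}{2r}+\frac1{6b^2}\Big).
\label{eq:Ubounds}
\end{equation}

The critical points of $G_S$ on $\cC$ are exactly the currents of stationary states. If $j$ is the current of a state $x$, then $\Phi_S(x)\geq G_S(j)$, with equality when $x$ is stationary. The two functions therefore have the same minimum $f(S)$, and we call the minimizers \emph{ground states}. If a ground state at voltage $S$ has current $J$, then
\begin{equation}
f(S')\leq f(S)-(S'-S)J\quad\text{for all real }S'.
\label{eq:super}
\end{equation}
A first order transition is a jump of this current, that is, a corner of the concave function $f$.

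\subsection{Balanced sources and the filament constant}

In a uniform state $x_e=y$, eqn.~(\ref{eq:current}) reduces to $j=S\mOmega s/R(y)$. Identical devices thus stay in a common unsaturated state only if $|(\mOmega s)_e|$ does not depend on $e$. Since only $\mOmega s$ matters, we are led to the following definition.

\begin{definition}
A source $u\in\cC$ is \emph{balanced} if $|u_e|=1$ on every edge. Given such a source, let $\cZ=\{z\in\mathbb C^E:uz\in\cC\}$. The \emph{filament constant} is
\begin{equation}
k=\max\Big\{\frac{\|\re w\|^2}{\|w\|^2}:\ 0\neq w\in\cZ,\ \av w=0\Big\}.
\end{equation}
The circuit is \emph{clean} if $b=1$ and $s=u$.
\end{definition}

The space $\cZ$ contains the constants. Comparing $w$ with $iw$ shows that $1/2\leq k\leq1$. On vectors of mean zero, the projection of real vectors on $\cZ$ is adjoint to $w\mapsto\re w$. Hence $k$ is the second largest eigenvalue of the real matrix $\mOmega_{ee'}\re(u_e^*u_{e'})$.

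We have $k=1$ exactly when $\cZ$ contains a nonconstant real vector. Current can then be moved between edges without changing any phase, which is what a filament does. If $k<1$, applying the definition to $w=z-\av z$ gives
\begin{equation}
\|z-\av{\re z}\|^2\leq\frac{\|\im z\|^2}{1-k}\qquad(z\in\cZ).
\label{eq:korn}
\end{equation}
Conversely, if the variance of $\re z$ is at most $\lambda\|\im z\|^2$ on $\cZ$, then $k\leq\lambda/(1+\lambda)$.

\subsection{Earlier mean field theories and related ideas}

The reductions in \cite{science,connectomes} rest on approximations of the matrix inverse in eqn.~(\ref{eq:current}). Convergence to a scalar dynamics is proved in \cite{peds} for a class of embedded systems built on the uniform projector of rank one. We are not aware of an error bound, uniform in size and time, for bistable devices on a two-dimensional circuit.

In \cite{source} the orthogonal average of the inverse is replaced by $(\mI-\rho\chi\mX)^{-1}$. Our conclusions differ because this replacement is not exact, even for large $E$. Indeed, for $\mX=y\mI$ we have
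\begin{equation}
(\mI-\chi y\mOmega)^{-1}=\mI+\frac{\chi y}{1-\chi y}\mOmega .
\end{equation}
Averaging replaces $\mOmega$ by $\rho\mI$ on the right, and leaves the pole at $\chi y=1$. The uniform mode thus feels the full nonlinearity. We will see that it is the \emph{nonuniform} modes whose feedback is reduced, by the factor $k$.

Two ideas from other fields underlie what follows. The first is that a rotating field can suppress filaments, which was shown for glow discharges by Shapiro \cite{shapiro}. The second comes from elasticity, where geometrically incompatible phases are metastable \cite{balljames}, and where lattice mismatch produces extensive barriers and mean field behavior \cite{frechette}. Equation~(\ref{eq:korn}) is the circuit analogue of a Korn inequality. Our contribution is the sharp nonlinear criterion, its relation to the cycle density, and the treatment of disorder.

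\section{Exact mean field theory}\label{sec:mf}

\subsection{When a circuit is a single memristor}

Let us begin with an estimate that holds for all values of the parameters. Fix a balanced source $u$, a state $x$ and a number $y\in[0,1]$. Let $uz$ be the current produced in the state $x$ by the source $u$, so that
\begin{equation}
z\in\cZ,\qquad R(x)z-S\perp\cZ .
\label{eq:orth}
\end{equation}
We write
\begin{equation}
a=\av z,\quad w=z-a,\quad \delta=x-y,\quad D=\|\delta\|.
\end{equation}
Testing eqn.~(\ref{eq:orth}) against $z$ gives $Sa^*=\av{R(x)|z|^2}$. Thus $a$ is real, $0\leq a\leq\|z\|\leq rS$, and $a=0$ only if $z=0$. Testing against $w$, which has mean zero, gives
\begin{equation}
\av{R(x)|w|^2}=\chi a\av{\delta\re w}\leq\chi aD\sqrt k\,\|w\|.
\end{equation}
Since $R\geq1/r$ and $r\chi=r-1$, we obtain, with $g=k(r-1)$,
\begin{equation}
\|w\|^2\leq g(r-1)a^2D^2,\qquad\|\re w\|\leq gaD .
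\label{eq:gain}
\end{equation}

\begin{theorem}\label{thm:mf}
Let $u$ be a balanced source with filament constant $k$, and let $g=k(r-1)$.

(a) Suppose $g<1$, and let $\|b-1\|\leq\epsilon$ and $\|s-u\|\leq\epsilon$ with $\epsilon\leq1$. Let $S(t)\in[0,S_0]$ be piecewise continuous. For every solution $x(t)$ of eqn.~(\ref{eq:dyn}) there is a solution $y(t)$ of eqn.~(\ref{eq:single}), with $y(0)=\av{x(0)}$ and with a voltage $\tilde S(t)$, such that for all $t\geq0$
\begin{align}
\|x(t)-y(t)\|&\leq5e^{-(1-g)t/2}\|x(0)-y(0)\|+C\epsilon,\nonumber\\
|\tilde S(t)-S(t)|&\leq rS_0\|x(t)-y(t)\|,\nonumber\\
|J(t)-\tilde S(t)/R(y(t))|&\leq C\epsilon .
\label{eq:main}
\end{align}
The constant $C$ depends only on $g$ and $S_0$.

(b) Suppose $g>1$. Then for some constant $S>0$ the clean circuit has a nonuniform stationary state, so the collapse in (a) fails.
\end{theorem}

\begin{proof}
(a) Since $k\geq1/2$ and $g<1$, we have $r-1<2$. Put $A=rS_0\leq3S_0$. Define $z(t)$ and $a(t)$ from $x(t)$ as above, and let $y$ solve $\dot y=a(t)-y$ with the hard boundary. This is eqn.~(\ref{eq:single}) with $\tilde S=R(y)a$.

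Testing eqn.~(\ref{eq:orth}) against the constant vector gives $S=\tilde S-\chi\av{\delta z}$, which proves the second bound. The current is linear in the source, so $\|j-uz\|\leq A\epsilon$. It follows that $|J-a|\leq\epsilon\|j\|+\|j-uz\|\leq3A\epsilon$, which is the third bound.

For the first bound, write $b|j|=|z|+\varphi$, where
\[
\varphi=(b-1)|j|+(|j|-|z|).
\]
We have $|j|\leq a+|w|+|j-uz|$ and $|\delta|\leq1$ on each edge, while $\|w\|\leq\sqrt2AD$ by eqn.~(\ref{eq:gain}). The Cauchy--Schwarz inequality then gives
\begin{equation}
\av{\delta\varphi}\leq4A\epsilon D+A\epsilon^2 .
\label{eq:noise}
\end{equation}
A device held at the boundary has $\delta_e\geq0$, and its actual velocity is smaller than its unconstrained one. On every edge, therefore,
\[
\delta\dot x\leq\delta(|z|+\varphi-x).
\]
Let $H=2y-y^2/2\in[0,3/2]$. We claim that for almost every $t$
\begin{equation}
\frac12\frac{dD^2}{dt}\leq(g\dot H+g-1)D^2+\av{\delta\varphi}.
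\label{eq:claim}
\end{equation}

Suppose first that $\dot y=a-y$. The left hand side is then at most $\av{\delta(|z|-a)}-D^2+\av{\delta\varphi}$. For $a>0$, the identity $|w|^2=(|z|-a)^2+2a(|z|-\re z)$ shows that
\[
0\leq|z|-a-\re w\leq\frac{|w|^2}{2a}.
\]
Using $\delta\leq1-y$, eqn.~(\ref{eq:gain}) and $r-1<2$, we get
\begin{align*}
\av{\delta(|z|-a)}&\leq gaD^2+(1-y)\frac{\|w\|^2}{2a}\\
&\leq ga(2-y)D^2 .
\end{align*}
The final bound is trivial for $a=0$. Since $a(2-y)=\dot H+y(2-y)\leq\dot H+1$, eqn.~(\ref{eq:claim}) follows.

Otherwise $y=1$, $a>1$ and $\dot y=\dot H=0$. Now $\delta\leq0$, and the left hand side of eqn.~(\ref{eq:claim}) is at most $\av{\delta(|z|-1)}-D^2+\av{\delta\varphi}$. Only edges with $|z|<1$ contribute positively to the first term. On these edges
\[
a(1-|z|)\leq a-|z|\leq|\re w|.
\]
The first term is thus at most $D\|\re w\|/a\leq gD^2$, and the claim is proved.

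Set $\gamma=1-g$ and $Y=e^{-2gH}D^2$. Equations~(\ref{eq:noise}) and (\ref{eq:claim}) give
\begin{align*}
\dot Y&\leq-2\gamma Y+8A\epsilon\sqrt Y+2A\epsilon^2\\
&\leq-\gamma Y+(16A^2/\gamma+2A)\epsilon^2 .
\end{align*}
Integrating and using $Y\leq D^2\leq e^3Y$ yields the first bound.

(b) Since $k\chi>1-\chi$, we can pick $a\in(0,1)$ with $k\chi a>1-\chi a$. Consider the problem
\begin{equation}
\min\big\{\av{U(|z|)}:\ z\in\cZ,\ \av{\re z}=a\big\}.
\label{eq:constrained}
\end{equation}
A minimizer $z$ exists by eqn.~(\ref{eq:Ubounds}). Then $uz$ is a critical point of $G_S$, where $S$ is the Lagrange multiplier, so $x=\min(|z|,1)$ is stationary. Moreover $Sa=\av{R(x)|z|^2}>0$. If $x$ were uniform, then $z=S/R(x)$ would be the constant $a$. But let $w$ attain the maximum defining $k$. The second variation at the constant $a$ in the direction $w$ is
\[
v'(a)\|\re w\|^2+\frac{v(a)}a\|\im w\|^2=(1-\chi a-k\chi a)\|w\|^2 .
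\]
This is negative, so the constant is not a minimizer.
\end{proof}

Part (a) controls the residual force that is neglected in \cite{science}, including during switching events. The disorder may be arbitrarily correlated, and only its mean square enters. A small fraction of very different devices is thus allowed.

\subsection{The role of the cycle density}

The condition $r<1+1/k$ is compatible with bistability precisely when $k<1$. A count of constraints, in the spirit of Maxwell's rule for frames \cite{maxwell}, shows that this requires few cycles.

\begin{proposition}\label{prop:count}
Let $u$ be balanced. Put $\sigma=\rho-1/E$ if $u$ is real, and $\sigma=2\rho-1-1/E$ otherwise. If $\sigma>0$, then $k=1$. If also $r>2$, then at some voltage the clean circuit has a stationary state with
\begin{equation}
\|x-\av x\|\geq\frac{|I|}{2(r-1)}\sqrt\sigma .
\end{equation}
\end{proposition}

\begin{proof}
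Let $n=1$ if $u$ is real and $n=2$ otherwise, so that $n(V-1)+1=(1-\sigma)E$. For a real vector $\tau$, the conditions $u\tau\in\cC$ and $\av\tau=0$ amount to at most $n(V-1)+1<E$ real linear equations. They have a nonzero solution, so $k=1$.

Let now $a$ be the midpoint of $I$, and let $z$ solve problem (\ref{eq:constrained}). As before it gives a stationary state $x$, and $z$ is real if $u$ is. Suppose that more than $(1-\sigma)E$ edges had $|z_e|\in I$. The same count would give a real $\tau\neq0$, supported on these edges, with $\tau z\in\cZ$ and $\av{\tau\re z}=0$. The energy of $(1+t\tau)z$ would be strictly concave near $t=0$, contradicting minimality.

At least $\sigma E$ edges thus have $|z_e-a|\geq|I|/2$, and so $\|w\|\geq\sqrt\sigma|I|/2$. On the other hand, eqn.~(\ref{eq:gain}) with $y=\av x$ gives $\|w\|\leq(r-1)\|x-\av x\|$.
\end{proof}

For bistable devices under a constant drive, the failure is therefore macroscopic at every positive cycle density. With a polyphase drive the obstruction begins only at $\rho=1/2$, that is, at average degree four.

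\subsection{Planar circuits}

We now show that the value $1/2$ is sharp, already for planar graphs. Let $\zeta=e^{2\pi i/3}$, and consider the grid with vertices $n_1+n_2\zeta$, where $0\leq n_1,n_2\leq N$. Its cells are unit rhombi, which we label by $0\leq n_1,n_2<N$. As in the theory of braced grids \cite{bolker}, we \emph{brace} a cell by adding its short diagonal. This splits it into two equilateral triangles.

\begin{definition}
Let $m$ divide $N$. Brace every cell for which $m$ divides $n_1$ or $n_2$, brace any set of other cells, and call the resulting plane graph $T$. Take the planar dual of $T$, and replace each of its edges by a chain of between $\ell$ and $2\ell$ devices, for some $\ell\geq1$. We call the result an \emph{$m$-braced circuit}.
\end{definition}

These circuits are planar, and all nodes except the outer one have degree at most four. The optional braces and the chain lengths need not be periodic.

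By planar duality, the elements of $\cC$ are the differences $\psi(p)-\psi(p')$ of complex functions $\psi$ along the edges $pp'$ of $T$. All these edges have length one, so $\psi(p)=p$ defines a balanced source $u$. We always use this source. For $m=1$ the circuit is a honeycomb patch, and $u$ is the three-phase voltage induced by a uniform rotating field.

\begin{proposition}\label{prop:planar}
(a) For every $m$ there is $k_m<1$ such that all $m$-braced circuits have $k\leq k_m$. Every $\rho\in(0,1/2)$ is the limiting cycle density, as $N\to\infty$, of such circuits with a fixed $m$.

(b) The honeycomb lattice with $N\times N$ cells, $N\geq2$, periodic boundary conditions and the same source has $k=3/4$.
\end{proposition}

\begin{proof}
(a) A vector $z\in\cZ$ is constant along chains, where it equals $(\psi(p)-\psi(p'))/(p-p')$. The chain lengths change averages of nonnegative quantities by at most a factor two. It thus suffices to show that
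\begin{equation}
\min_{c\in\mathbb R}\sum_{e\in T}(\re z_e-c)^2\leq C_m\sum_{e\in T}(\im z_e)^2 .
\label{eq:goal}
\end{equation}
Here and below, $C_m$ denotes constants depending only on $m$.

Extend $\psi$ affinely to both halves of every cell, braced or not. On each such triangle $\psi(p)=\alpha p+\beta p^*+\text{const}$. On those of its sides that belong to $T$, the values of $z$ are
\begin{equation}
\alpha+\beta,\qquad\alpha+\zeta\beta,\qquad\alpha+\zeta^2\beta ,
\label{eq:three}
\end{equation}
the last one being on the diagonal.

We use two local facts. In a braced cell, the three imaginary parts in (\ref{eq:three}) determine $\beta$ linearly, and hence the differences of $z$ within the cell. In any cell, the values on the bottom, top, left and right sides obey
\[
z_b-z_t=\zeta(z_l-z_r).
\]
A complex number $Z$ is determined linearly by $\im Z$ and $\im(\zeta Z)$. The imaginary parts therefore also determine the differences of $z$ between opposite sides.

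Divide the grid into blocks of $m\times m$ cells, each with its first row and first column braced. From any edge of a block we can reach that row or column by crossing cells, and then follow it to the corner cell. Any two values of $z$ in a block thus differ by at most $C_m$ times the largest $|\im z_e|$ in it. The first two values in (\ref{eq:three}) give the same bound for $|\beta|$ and $|\im\alpha|$. Summing over blocks,
\begin{equation}
\int_Q\big(|\beta|^2+(\im\alpha)^2\big)\leq C_m\sum_{e\in T}(\im z_e)^2 ,
\label{eq:local}
\end{equation}
where $Q$ is the rhombus covered by the grid.

In terms of the Wirtinger derivatives, $\alpha=\partial\psi$ and $\beta=\bar\partial\psi$. As distributions, then,
\begin{equation}
\bar\partial\alpha=\partial\beta,\qquad\bar\partial\re\alpha=\partial\beta-i\bar\partial\im\alpha .
\label{eq:compat}
\end{equation}
The second identity expresses the gradient of $\re\alpha$ through first derivatives of $\beta$ and $\im\alpha$. We now use the Ne\v cas inequality \cite[Ch.~I, \S2]{girault}: on a bounded connected Lipschitz domain, every real $\eta\in L^2$ satisfies
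\[
\min_c\|\eta-c\|_{L^2}\leq C\sup_\phi\int\eta\,\mathrm{div}\,\phi ,
\]
where $\phi$ ranges over smooth compactly supported vector fields with $\|\nabla\phi\|_{L^2}\leq1$. The constant is unchanged by dilations, so for $Q$ it does not depend on $N$. Taking $\eta=\re\alpha$ and using eqn.~(\ref{eq:compat}), we bound $\min_c\int_Q(\re\alpha-c)^2$ by a constant times the left hand side of eqn.~(\ref{eq:local}). Since $|z_e-\alpha|=|\beta|$ on an adjacent triangle, eqn.~(\ref{eq:goal}) follows.

Finally, $L=(N+1)^2-1$. If a fraction $q$ of the cells is braced and the mean chain length is $\bar\ell$, the density tends to $1/((2+q)\bar\ell)$. Given $\rho<1/2$, choose $m\geq2$ with $2+2/m\leq1/\rho$ and take $q=2/m$. The required $\bar\ell\geq1$ is approached by mixing two consecutive chain lengths.

(b) Now $\psi$ has periodic differences, so $\alpha$ and $\beta$ are periodic. Let $w\in\cZ$ have mean zero. Averaging (\ref{eq:three}) over triangles gives
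\[
\av\alpha=0,\quad\av{w^2}=\av{\alpha^2},\quad\|w\|^2=\|\alpha\|^2+\|\beta\|^2 .
\]
By eqn.~(\ref{eq:compat}), the Fourier coefficients of $\alpha$ and $\beta$ have equal moduli at every nonzero wave vector. Hence $\|\alpha\|\leq\|\beta\|$, and
\[
\|\re w\|^2=\tfrac12\big(\|w\|^2+\re\av{w^2}\big)\leq\tfrac34\|w\|^2 .
\]
For equality, take $\psi(p)=i\eta(\im p)$ with $\eta$ real, periodic, nonconstant, and linear between lattice rows. Then $\alpha=-\beta=\eta'/2$.
\end{proof}

The periodic honeycomb has $\rho\to1/3$. By Theorem~\ref{thm:mf} it behaves as one bistable memristor for $2<r<7/3$, and the upper limit cannot be improved.

\section{Disorder and the order of the transition}\label{sec:order}

\subsection{Sparse circuits}

The first order transition is more robust than the scalar dynamics, and needs no upper bound on $r$. Fix $B\geq1$ and a probability distribution $\mu$ on $[1/B,B]$, and let
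\begin{equation}
\bar U=\int U_b\,d\mu(b).
\end{equation}
We assume that $\bar U$ is not convex. If $\mu$ is concentrated at $b=1$, this means $r>2$. For any $\mu$ it holds when $r>4B^2$, because $\bar U'(1/(2B))\geq1/(4B)$ while $\bar U'(B)=B/r$.

Since $\bar U$ is strictly increasing and grows quadratically, it then has a common tangent. That is, there are $S_c>0$ and $a_-<a_+$ such that $\bar U(a)-S_ca$ attains its minimum over $a\geq0$ at $a_\pm$, and nowhere between them.

\begin{theorem}\label{thm:first}
Let $r$, $B$ and $\mu$ be as above, and fix $k_0<1$ and $a_-<J_-<J_+<a_+$. There are positive constants $\epsilon,\rho_0,\Delta,h,c$ with the following property. Consider a circuit with a balanced source $u$ such that $k\leq k_0$, and let $\|s-u\|\leq\epsilon$. Assume one of the following.

\emph{Weak disorder:} $\mu$ is concentrated at $1$, and the $b_e\in[1/B,B]$ are arbitrary with $\|b-1\|\leq\epsilon$.

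\emph{Strong disorder:} the $b_e$ are independent with distribution $\mu$, and $\rho\leq\rho_0$.

Then (a) and (b) hold, in the second case with probability at least $1-2e^{-cE}$.

(a) For $|S-S_c|\leq\Delta$, the potential $\Phi_S$ has local minima $x^-$ and $x^+$, with currents below $J_-$ and above $J_+$ respectively. Every state $x$ with current in $[J_-,J_+]$ satisfies
\begin{equation}
\Phi_S(x)\geq\max\{\Phi_S(x^-),\Phi_S(x^+)\}+h .
\end{equation}

(b) At some voltage in this interval, both $x^-$ and $x^+$ are ground states.
\end{theorem}

\begin{proof}
Let $f_0\leq0$ be the minimum of $\bar U(a)-S_ca$, and let $\cA\subset[0,\infty)$ be the compact set on which it is attained. The function
\[
F(z)=\bar U(|z|)-S_c\re z-f_0
\]
on $\mathbb C$ is nonnegative, vanishes only on $\cA$, and grows quadratically. For each $\tau>0$ there is thus a $C_\tau$ with $\dist(z,\cA)^2\leq\tau+C_\tau F(z)$.

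For $z\in\cZ$, let $a=\av{\re z}$ and $d=\|\dist(z,\cA)\|$. Since $\cA$ is real, $\|\im z\|\leq d$. By eqn.~(\ref{eq:korn}),
\[
\dist(a,\cA)\leq d+\|z-a\|\leq\frac{2d}{\sqrt{1-k_0}} .
\]
Let $2\kappa$ be the distance between $[J_-,J_+]$ and $\cA$. Take $\tau=\kappa^2(1-k_0)/8$ and $2h=\min(1,\tau/C_\tau)$. If $\dist(a,\cA)\geq\kappa$, then $d^2\geq2\tau$, and so
\begin{equation}
\av{F(z)}\geq2h .
\label{eq:barrier}
\end{equation}

We next include the disorder. By eqn.~(\ref{eq:Ubounds}) there is $M\geq a_+$ such that $G_S(j)>2$ whenever $\|j\|>M$, $0\leq S\leq2S_c$ and $\|s\|\leq2$. For any given $\theta>0$ we can arrange that
\begin{equation}
\big|\av{U_b(|j|)-\bar U(|j|)}\big|\leq\theta\quad(j\in\cC,\ \|j\|\leq M).
\label{eq:uniform}
\end{equation}
For weak disorder this holds when $\epsilon$ is small, because eqn.~(\ref{eq:Ub}) gives $|U_b-U|\leq B^2|b-1|$. For strong disorder, the functions $U_{b_e}-\bar U$ are independent, centered, uniformly bounded and uniformly Lipschitz, since they are constant on $[B,\infty)$. The real dimension of $\cC$ is $2\rho E$. Proposition~\ref{prop:net} in the Appendix therefore gives eqn.~(\ref{eq:uniform}), with the stated probability, if $\rho_0$ is small.

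For $j=uz$ in this ball and $\epsilon\leq1$, we have $|J|\leq2M$ and $|J-a|\leq M\epsilon$. Hence
\begin{equation}
\big|G_S(j)-f_0-\av{F(z)}+(S-S_c)J\big|\leq\theta' ,
\label{eq:expand}
\end{equation}
where $\theta'=\theta+S_cM\epsilon$. Set $\Delta=\min(S_c/2,h/(8M))$, and choose $\theta$ and $\epsilon$ so small that
\[
M\epsilon<\kappa,\qquad\theta'\leq h/4,\qquad2\theta'<\Delta(J_+-J_-).
\]

Let $|S-S_c|\leq\Delta$. By eqns.~(\ref{eq:barrier}) and (\ref{eq:expand}) and the choice of $M$, we have $G_S\geq f_0+3h/2$ whenever $J\in[J_-,J_+]$. The trial currents $a_-u$ and $a_+u$ have $G_S\leq f_0+h/2$, and they lie in the half spaces $\{J\leq J_-\}$ and $\{J\geq J_+\}$ respectively. The minima $f_-(S)$ and $f_+(S)$ of $G_S$ on these half spaces are thus attained in their interiors, and within the ball. They give stationary states $x^\pm$ with $\Phi_S(x^\pm)=f_\pm(S)$. Part (a) now follows from $\Phi_S\geq G_S$.

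At $S=S_c-\Delta$, eqn.~(\ref{eq:expand}) gives
\[
f_-\leq f_0+\Delta J_-+\theta'<f_0+\Delta J_+-\theta'\leq f_+ .
\]
In the same way $f_+<f_-$ at $S=S_c+\Delta$. Both functions are continuous, so they agree at an intermediate voltage. Since $f=\min(f_-,f_+)$, this proves (b).
\end{proof}

Recall that $\Phi_S$ is a potential per device, so the total barrier is at least $hE$. By eqn.~(\ref{eq:super}), the corner of $f$ persists in every subsequential limit $E\to\infty$, with a jump of at least $J_+-J_-$.

By Proposition~\ref{prop:planar}, the weak disorder case applies to planar circuits of every limiting density in $(0,1/2)$. The strong disorder case applies to honeycomb patches whose chains are long enough, but of a length independent of $N$. There is no conflict with the rounding theorems \cite{aw,dhp}. These rely on boundary conditions changing the energy by at most a multiple of the perimeter, which Kirchhoff's laws do not ensure.

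\subsection{Dense circuits}

Let us finally show that disordered devices cannot switch together when the cycle density is close to one. No balanced source is needed here, and constant drives are included.

\begin{theorem}\label{thm:dense}
Let $r>2$ and $S_0>0$, and let the $b_e$ be independent with a distribution $\mu$ that has a bounded density on $[1/B,B]$. There is a constant $C$ such that for each $\theta\in(0,1)$ there are $\rho_1<1$ and $c>0$ with the following property. Take any circuit with $\rho\geq\rho_1$ and any fixed source with $\|s\|\leq2$. With probability at least $1-2e^{-cE}$, the currents $J,J'$ of all ground states at all voltages $S,S'\in[0,S_0]$ satisfy
\begin{equation}
|J-J'|\leq C\big(|S-S'|+\theta\big).
\end{equation}
\end{theorem}

\begin{proof}
We first convexify, following the Shapley--Folkman argument \cite{aubin}. Let $U_b^c$ be the convex envelope of $U_b$. It is increasing, and it differs from $U_b$ on one open interval, where it is affine. By eqn.~(\ref{eq:Ubounds}) the difference is at most $B^2$. Let $f^c(S)$ be the minimum of $G_S$ with $U_b$ replaced by $U_b^c$, and let $j$ be an extreme point of the compact convex set of minimizers.

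At most $2(V-1)$ edges have $|j_e|$ in their affine interval. Otherwise there would be a real $\tau\neq0$, supported on these edges, with $\tau j\in\cC$. The convexified energy would be affine, hence constant, along $(1+t\tau)j$ near $t=0$, and $j$ would not be extreme. Therefore
\begin{equation}
0\leq f-f^c\leq2B^2(1-\rho).
\label{eq:sf}
\end{equation}
By convex duality,
\begin{equation}
f^c(S)=-\min_{q\in Ss+\cC^\perp}\av{P_b(|q|)},
\label{eq:dual}
\end{equation}
where $P_b(t)=\max_{a\geq0}(ta-U_b(a))$. Define $\bar f$ by the same formula, with $P_b$ replaced by $\bar P=\int P_b\,d\mu$.

Let $\hat a(t)$ minimize $U(a)-ta$, so that $P_b'(t)=\hat a(bt)/b$ away from one point. The function $\hat a$ has a single jump, at the slope $t_c$ of the common tangent of $U$. It equals $rt$ for $t>t_c$. It is Lipschitz for $t<t_c$, because $t_c$ lies strictly below the local maximum of $v$.

The jump contributes to $\bar P'(t)$ a multiple of $\int_{b>t_c/t}b^{-1}d\mu$. This is Lipschitz in $t$, since $\mu$ has a bounded density on $[1/B,B]$. As $\bar P'(0)=0$, the function $\bar P(|q|)$ has a Lipschitz gradient on $\mathbb C$. If $q$ is optimal for $\bar f(S)$, using $q\pm ts$ at the voltages $S\pm t$ gives
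\[
\bar f(S+t)+\bar f(S-t)\geq2\bar f(S)-C_1t^2 ,
\]
with $C_1$ depending only on $r$ and $\mu$. The function $\bar f$ is also concave, so its derivative exists and is $C_1$-Lipschitz.

Let $|S|\leq S_0+1$. Since $t^2/2\leq P_b(t)\leq rt^2/2$, the minimizers for both $f^c$ and $\bar f$ have norm at most $2\sqrt r(S_0+1)$. They lie in $\mathbb Rs+\cC^\perp$, whose real dimension is at most $3(1-\rho)E$. The functions $P_{b_e}-\bar P$ are independent and centered. They are uniformly bounded and uniformly Lipschitz, being constant for $t>Bt_c$. If $\rho_1$ is close enough to one, Proposition~\ref{prop:net} and eqn.~(\ref{eq:sf}) thus give $|f-\bar f|\leq\theta^2$ for all such $S$, with the stated probability.

Applying eqn.~(\ref{eq:super}) at the voltages $S\pm\theta$, we find $|J+\bar f'(S)|\leq(C_1+2)\theta$. The theorem follows.
\end{proof}

\section{Conclusions}

In the model studied here, a circuit with a balanced source acts as a single memristor when Kirchhoff's laws damp every pattern except the uniform one. The filament constant measures this damping, and gives the exact threshold $r=1+1/k$. Cycles are what allow the current to redistribute, so they work against collective switching. In particular, take a threshold distribution with a bounded density on $[1/B,B]$, and $r>4B^2$. The same devices then undergo a first order transition in sufficiently sparse honeycomb circuits under a three-phase drive, and approach a crossover in dense circuits. This is the reverse of the dependence on $\rho$ proposed in \cite{source}.

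Several restrictions should be kept in mind. Our devices are nonpolar, their resistance is linear in the memory, and the disorder affects only thresholds and sources. We have not estimated corrections due to a finite driving frequency. The range of $r$ in which the full dynamics is both scalar and bistable is narrow, although the first order transition is not confined to it. Theorem~\ref{thm:dense} bounds the jumps in dense circuits, and does not exclude small ones at a fixed $\rho<1$. Finally, we have not decided whether a jump can survive disorder in two dimensions under a constant drive, where $k=1$.

The results suggest an experiment that requires only a change of wiring. A trivalent network of volatile switches, which can form filaments under a two-probe bias, should switch collectively when driven by a rotating field.

\appendix
\section{A uniform law of large numbers}

We record the standard covering argument used above.

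\begin{proposition}\label{prop:net}
Let $\phi_e:\mathbb C\to\mathbb R$ be independent random functions with pointwise mean zero, bounded by $C_0$ and $C_0$-Lipschitz. For all $M,\theta>0$ there is $\nu>0$ with the following property. If $\mathcal Y\subset\mathbb C^E$ is a real subspace of dimension at most $\nu E$, then with probability at least $1-2e^{-\theta^2E/4}$,
\[
|\av{\phi(z)}|\leq2C_0\theta\quad\text{for all }z\in\mathcal Y,\ \|z\|\leq M .
\]
\end{proposition}

\begin{proof}
By a volume comparison, the ball has a $\theta$-net with at most $(1+2M/\theta)^{\nu E}$ points. For small $\nu$ this is at most $e^{\theta^2E/4}$. At each point, Hoeffding's inequality \cite{hoeffding} bounds the probability that $|\av{\phi(z)}|>C_0\theta$ by $2e^{-\theta^2E/2}$. A union bound controls the whole net. Passing to the nearest point of the net changes $\av{\phi(z)}$ by at most $C_0\theta$.
\end{proof}

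\end{document}
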